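# Risk-Averse Optimal Control without Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper classifies the continuous time limits of nested, law invariant risk measures which need not be convex. We assume Brownian noise and a one-dimensional Lipschitz condition, called domination. Away from critical points, the risk generator then is the sum of a mean curvature term, which is the same for all risk measures, and a functional of a monotone function of one variable, the driver. Every monotone Lipschitz driver occurs. For Euler discretizations of uniformly elliptic control problems with bounded Lipschitz coefficients, the optimal values converge in all dimensions if and only if the nested risk converges for increasing payoffs of a scalar Brownian motion. The limit is the unique viscosity solution of a Hamilton–Jacobi–Bellman equation, which in general is singular and nonlocal.

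For mixtures of quantiles, coherent or not, domination follows from the existence of a nondegenerate limit, and these limits correspond one to one to the infinitely divisible laws on the line. The Value-at-Risk leads to a controlled mean curvature flow.

**Keywords:** Nested risk measures, Value-at-Risk, Optimal control, Mean curvature

**Classification:** 90C15, 91G70, 49L25

## 1 Introduction

This paper studies control problems in which risk is assessed anew after each short period. Given periods of length $h$ and a law invariant risk measure $\rho_h$ for one period, the decision maker minimizes the nested risk

$$h\,c(X_0,u_0)+\rho_h\Big(h\,c(X_1,u_1)+\rho_h\big(\dots+\rho_h(\Psi(X_n)\mid\mathcal F_{n-1})\dots\mid\mathcal F_1\big)\Big).$$

We ask which problems in continuous time arise as $h\to0$, and how much of $\rho_h$ they remember.

Pichler and Schlotter (2020) nest the Entropic Value-at-Risk and a rescaled Average Value-at-Risk. In both cases they find the classical generator plus a multiple of $|\sigma\,\partial_xV|$, and they argue that this form is universal for coherent risk measures. Pichler and Schlotter (2021) obtain it for coherent families subject to an $L^p$ bound. Stadje (2010) derives $g$-expectations from convex risk measures on random walks, and Madan et al. (2017) treat spectral risk measures with jumps. For limits of convex monotone operators we refer to Blessing et al. (2023) and Fuhrmann et al. (2026). All these works assume convexity.

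Nesting itself does not require convexity. Under relevance and Fatou regularity, Beiglböck et al. (2026) show that nested law invariant risk measures, convex or not, are exactly the time consistent ones which depend only on the adapted law. The main nonconvex example is the Value-at-Risk, which is nested in Cheridito and Stadje (2009) and de Castro and Galvao (2019). Shapiro and Li (2026) give statistical reasons for dropping convexity. In continuous time, Ma et al. (2021) study distorted expectations of monotone payoffs of a scalar diffusion.

Particular nonconvex averages have been iterated in other fields. The Gaussian median is the threshold scheme of Merriman et al. (1992), which converges to mean curvature flow by Evans (1993) and Barles and Georgelin (1995); see Ishii et al. (1999) for other thresholds and kernels. Certain other means give the normalized $p$-Laplacian (Manfredi et al. (2010), Welk and Weickert (2021)).

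We show that a single formula produces the equations of both fields. Let $W$ be a Brownian motion in $\mathbb R^d$, and let the family $(\rho_h)$ be dominated in the sense of Definition 1. Along a subsequence, and for all bounded smooth $f$ with $\nabla f(0)\neq0$,

$$\frac{\rho_h\big(f(W_h)\big)-f(0)}{h}\longrightarrow\frac12\,|\nabla f|\operatorname{div}\frac{\nabla f}{|\nabla f|}\,(0)+\Lambda(f^\sharp).\tag{1}$$

Here $f^\sharp$ is a monotone function of one variable, which records the extreme values of $f$ on balls around $0$. The first term is forced by law invariance. The risk measures enter only through the *driver* $\Lambda$, which does not depend on the dimension. For the Entropic Value-at-Risk the driver completes the curvature term to the Laplacian, so that no curvature is visible in that case.

For dominated families we prove the following.

- If the driver exists, the optimal values converge to the unique viscosity solution of the associated Hamilton–Jacobi–Bellman equation (Theorem 13).
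- The driver exists if and only if the nested risk converges for increasing payoffs of a scalar Brownian motion. The limit determines the driver, and every driver occurs (Theorem 14).

For mixtures of quantiles the domination hypothesis can be removed, and the drivers of the nondegenerate limits are given by the Lévy–Khintchine formula (Theorem 15).

The control problems are Euler discretizations of uniformly elliptic diffusions with bounded Lipschitz coefficients. Drift and volatility may depend on both state and control. Domination corresponds to a Lipschitz driver in the theory of $g$-expectations. It excludes quadratic growth, and hence the entropic risk measure with a fixed parameter.

**Outline of the paper.** Section 2 introduces dominated families and drivers. Section 3 proves (1) from an expansion of quantiles which is uniform in the level. Section 4 treats the control problem, and Section 5 classifies the limits. Two technical proofs are in the appendix.

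## 2 Notation and preliminaries

We work on an atomless probability space carrying Brownian motions $B$ in $\mathbb R$ and $W$ in $\mathbb R^d$. The standard normal distribution function is $\Phi$, and $|A|$ is the operator norm of a matrix. A function is *twice differentiable* at a point if it has a second order Taylor expansion there. The step size $h$ runs through a sequence in $(0,1]$ tending to $0$.

### 2.1 Risk measures and quantiles

A *risk measure* is a map $\rho\colon L^\infty\to\mathbb R$ with $\rho(0)=0$ and the following properties.

A1. Monotonicity: $Y\le Y'$ implies $\rho(Y)\le\rho(Y')$.

A2. Translation equivariance: $\rho(Y+m)=\rho(Y)+m$ for constants $m$.

A3. Law invariance: $\rho(Y)$ depends only on the law of $Y$.

Neither convexity nor positive homogeneity is assumed. With $\mathrm{V@R}_\alpha(Y):=\inf\{y: P(Y\le y)\ge\alpha\}$ we parametrize quantiles as

$$q_h^Y(r):=\mathrm{V@R}_{\Phi(r/\sqrt h)}(Y),\qquad r\in\mathbb R.$$

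Then $q_h^Y(B_h)$ has the law of $Y$, so that

$$\rho(Y)=\rho\big(q_h^Y(B_h)\big).\tag{2}$$

If $Y=\phi(B_h)$ with $\phi$ nondecreasing, then $q_h^Y$ is the left continuous version of $\phi$. If $Y$ is a continuous function of $W_h$, its support is an interval. In this case $q_h^Y$ is continuous and

$$q_h^{-Y}(r)=-q_h^Y(-r).\tag{3}$$

### 2.2 Dominated families and their drivers

Put $\chi(r):=\max(-1,\min(r,1))$. A *weight* is an even continuous function $\kappa$ which equals $r^2$ on $[-1,1]$ and is nondecreasing and unbounded on $[0,\infty)$. Given a weight, let

$$D(\phi,\psi):=\inf\big\{|\theta|+\varepsilon:\ \theta\in\mathbb R,\ \varepsilon\ge0,\ \phi\le\psi+\theta\chi+\varepsilon\kappa\big\}$$

for functions $\phi,\psi$ on $\mathbb R$. This one-sided distance satisfies the triangle inequality and vanishes if $\phi\le\psi$.

**Definition 1** (Domination)**.** A family $(\rho_h)$ of risk measures is *dominated* if there are a weight $\kappa$ and $L>0$ such that

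$$\rho_h\big(\phi(B_h)\big)\le\rho_h\big(\psi(B_h)\big)+Lh\,D(\phi,\psi)\tag{4}$$

for all $h$ and all bounded nondecreasing $\phi,\psi$.

Thus tilting or bending a monotone position changes its risk at a bounded rate per unit of time. The condition plays the role of the domination hypothesis in Coquet et al. (2002). It is preserved by finite maxima, minima and convex combinations of families.

**Example 2.** For coherent $\rho_h$, subadditivity gives (4) as soon as $\rho_h(\chi(B_h))\le Lh$ and $\rho_h(\kappa(B_h)\wedge N)\le Lh$ for all $N$. The family

$$\mathrm{EV@R}_{\beta h}(Y)=\inf_{\ell>0}\tfrac1\ell\big(\beta h+\log\mathbb E\,e^{\ell Y}\big)$$

satisfies both bounds with $\kappa(r)=r^2$, as the choices $\ell=1$ and $\ell=1/(4h)$ show. Nonconvex examples follow in Section 5.

For functions with $\phi(0)=0$ and $\phi'(0)=p$ we use the norm

$$\|\phi\|:=|p|+\sup_{r\ne0}\frac{|\phi(r)-p\chi(r)|}{\kappa(r)}.$$

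Clearly $D(\phi,\psi)\le\|\phi-\psi\|$.

**Definition 3** (Profiles and drivers)**.** A *profile* is a bounded, continuous, nondecreasing function with an expansion

$$\phi(r)=p\,r+\tfrac12a\,r^2+o(r^2),\qquad r\to0.$$

The set of profiles is $\mathcal P$. A *driver* is a map $\Lambda\colon\mathcal P\to\mathbb R$ with $\Lambda(0)=0$ and

$$\Lambda(\phi)\le\Lambda(\psi)+L\,D(\phi,\psi)\tag{5}$$

for some weight and some $L>0$. A dominated family *has the driver* $\Lambda$ if

$$\Lambda_h(\phi):=\tfrac1h\,\rho_h\big(\phi(B_h)\big)\longrightarrow\Lambda(\phi)\qquad\text{for all }\phi\in\mathcal P.$$

We extend a driver to all functions of finite norm by $\Lambda(\phi):=\inf_{\psi\in\mathcal P}\{\Lambda(\psi)+LD(\phi,\psi)\}$. By the triangle inequality, the extension is finite and still satisfies (5).

**Proposition 4.** *Every dominated family has a subsequence with a driver. For every weight, the set $\mathcal P_0$ of $C^2$ profiles with compactly supported derivative is dense in $\mathcal P$.*

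*Proof.* The map $\phi\mapsto(p,(\phi-p\chi)/\kappa)$ embeds $\mathcal P$ isometrically in $\mathbb R\times C_0(\mathbb R)$, so $\mathcal P$ is separable. The maps $\Lambda_h$ satisfy (5) and vanish at $0$. A diagonal argument gives the first assertion.

As $\kappa$ is unbounded, profiles which are constant near $-\infty$ and near $+\infty$ are dense. For such a $\phi$ consider $\int\phi(\lambda r)\,k(\lambda)\,\mathrm d\lambda$, where $k$ is a smooth probability density supported near $1$. This function of $r$ is nondecreasing and smooth for $r\ne0$. Its $j$th derivative has the form $r^{-j}\int\phi(\lambda r)k_j(\lambda)\,\mathrm d\lambda$ with smooth $k_j$ supported near $1$. The remainder in the expansion of $\phi$ therefore contributes $o(r^{2-j})$, and the average belongs to $\mathcal P_0$. It converges to $\phi$ in norm as the support of $k$ shrinks to $1$, because $(\phi(r)-pr)/r^2$ is continuous and $\phi$ is bounded. □

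## 3 The risk generator

Let $f\in C_b(\mathbb R^d)$ be twice differentiable at $0$, and put

$$f^\sharp(r):=\begin{cases}\max_{|w|\le r}f(w)-f(0),&r\ge0,\\ \min_{|w|\le|r|}f(w)-f(0),&r<0.\end{cases}$$

Suppose first that $\nabla f(0)=p\eta$ with $p>0$ and $|\eta|=1$. The extremum is attained at a point $r\eta+o(r)$. Hence $f^\sharp$ is a profile with coefficients

$$p=|\nabla f(0)|,\qquad a=\eta^\top\nabla^2f(0)\,\eta.$$

The *tangential Laplacian* is $\Delta^\perp f:=\operatorname{tr}\nabla^2f(0)-a$. For smooth $f$ it equals $|\nabla f|\operatorname{div}(\nabla f/|\nabla f|)$ at $0$.

If $\nabla f(0)=0$, we put $\Delta^\perp f:=0$. The function $f^\sharp$ then has finite norm but need not be a profile. However, $\phi_\varrho(r):=f^\sharp(r)-f^\sharp(\varrho\chi(r/\varrho))$ is a profile vanishing on $[-\varrho,\varrho]$, and

$$\limsup_{\varrho\downarrow0}\|f^\sharp-\phi_\varrho\|\le|\nabla^2f(0)|.\tag{6}$$

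All errors at critical points will be bounded by multiples of

$$\mathcal Ef(x):=|\nabla^2f(x)|\cdot\mathbb 1_{\{\nabla f(x)=0\}}.$$

**Definition 5** (Risk generator)**.** The *risk generator* of the driver $\Lambda$ is

$$\mathcal R_\Lambda f:=\tfrac12\Delta^\perp f+\Lambda(f^\sharp).$$

To justify the name we compute the quantiles of $f(W_h)$, beginning with quadratic $f$. At a fixed level, part (i) of the next lemma reflects the formula of Gouriéroux et al. (2000) for the derivative of a quantile. We need it uniformly, down to exponentially small tail probabilities.

**Lemma 6** (Quantiles of quadratic forms)**.** *Let $p\ge0$, $|\eta|=1$, let $A$ be symmetric and $a:=\eta^\top A\eta$. Put $q:=q_h^Y$ for $Y=p\,\eta\cdot W_h+\frac12W_h^\top AW_h$.*

*(i) For every $\varepsilon>0$ there is $\delta=\delta(\varepsilon,d)>0$ such that $|A|(\sqrt h+|r|)\le\delta p$ implies*

$$\big|q(r)-pr-\tfrac12ar^2-\tfrac h2(\operatorname{tr}A-a)\big|\le\varepsilon|A|\,(r^2+h).$$

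*(ii) There is a constant $C_d$ such that $|q(r)-pr|\le C_d|A|\,(r^2+h)$ for all $r$.*

*Proof.* See the appendix. □

We say that $f_n\to f$ *regularly at $x$* if the functions are continuous and uniformly bounded, converge locally uniformly, and converge in $C^2$ on a neighborhood of $x$.

**Proposition 7** (Uniform expansion of quantiles)**.** *Let $f_n\to f$ regularly at $0$ and $h_n\to0$. Let $q_n:=q_{h_n}^{Y_n}$ for $Y_n=f_n(W_{h_n})-f_n(0)$, and $\theta_n:=|\nabla f_n(0)|-|\nabla f(0)|$. Then*

$$E_n:=\sup_{r\in\mathbb R}\frac{\big|q_n(r)-f^\sharp(r)-\theta_n\chi(r)-\frac{h_n}2\Delta^\perp f\big|}{\kappa(r)+h_n}$$

*satisfies $\limsup_nE_n\le C\,\mathcal Ef(0)$, where $C$ depends only on $d$.*

*Proof.* We may assume $f_n(0)=f(0)=0$. Write $h=h_n$, $A=\nabla^2f(0)$ and $p_n=|\nabla f_n(0)|$, and fix $\varepsilon\in(0,1)$.

*Small $r$.* Choose $\varrho\in(0,1)$ such that, for $|w|\le2\varrho$ and large $n$,

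$$|f_n(w)-\nabla f_n(0)\cdot w-\tfrac12w^\top Aw|\le\varepsilon|w|^2.$$

Let $q^\pm$ be the quantile functions of $\nabla f_n(0)\cdot W_h+\frac12W_h^\top(A\pm2\varepsilon I)W_h$. The event $|W_h|>2\varrho$ has probability at most $2^{d/2}e^{-\varrho^2/h}$. For small $h$ and all $|r|\le\varrho$, each of the events $B_h\in[r-h^2,r]$ and $B_h\in[r,r+h^2]$ has larger probability. Consequently

$$q^-(r-h^2)\le q_n(r)\le q^+(r+h^2),\qquad|r|\le\varrho.$$

Suppose that $\nabla f(0)\neq0$. Lemma 6(i) and $\nabla f_n(0)\to\nabla f(0)$ give $\varrho'\in(0,\varrho]$ such that, for large $n$,

$$\big|q_n(r)-p_nr-\tfrac12ar^2-\tfrac h2\Delta^\perp f\big|\le C'\varepsilon\,(r^2+h),\qquad|r|\le\varrho',$$

where $C'$ depends only on $d$ and $|A|$. After decreasing $\varrho'$ we also have $|f^\sharp(r)-pr-\frac12ar^2|\le\varepsilon r^2$ in this range.

If $\nabla f(0)=0$, put $\varrho':=\varrho$. For $|r|\le\varrho'$ and large $n$, Lemma 6(ii) gives $|q_n(r)-p_nr|\le C(|A|+\varepsilon)(r^2+h)$, while $|f^\sharp(r)|\le(|A|+\varepsilon)r^2$.

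*Moderate $r$.* Let $0<r<r'$. For small $h$ the event $|W_h|>r'$ is less likely than $B_h>r$, so $\limsup_nq_n(r)\le f^\sharp(r')$. On the other hand, any fixed ball with center of norm less than $r$ contains $W_h$ with probability larger than $P(B_h>r)$ for small $h$. Hence $\liminf_nq_n(r)\ge f^\sharp(r)$. Together with (3) this shows $q_n\to f^\sharp$ pointwise. The convergence is locally uniform, as the functions are monotone and $f^\sharp$ is continuous. The quotient in $E_n$ thus tends to zero uniformly on $\varrho'\le|r|\le R$, for every $R$.

*Large $r$.* For $|r|\ge R$ the quotient is at most a constant times $1/\kappa(R)$.

Now let $R\to\infty$ and $\varepsilon\to0$. □

**Theorem 8** (Risk generator)**.** *Let $(\rho_h)$ be dominated with driver $\Lambda$. There is a constant $K_0$ such that*

$$\limsup_{n\to\infty}\left|\frac{\rho_{h_n}\big(f_n(W_{h_n})\big)-f_n(0)}{h_n}-\mathcal R_\Lambda f\right|\le K_0\,\mathcal Ef(0)$$

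*whenever $f_n\to f$ regularly at $0$ and $h_n\to0$. In particular, (1) holds.*

*Proof.* The functions $q_n$ and $f^\sharp$ are nondecreasing. By (2), A2 and (4), the difference quotient differs from $\frac12\Delta^\perp f+\Lambda_{h_n}(f^\sharp)$ by at most $E_n+L(|\theta_n|+E_n)$. If $\nabla f(0)\ne0$, then $\Lambda_{h_n}(f^\sharp)\to\Lambda(f^\sharp)$. Otherwise, (4), (5) and (6) give

$$\limsup_n|\Lambda_{h_n}(f^\sharp)-\Lambda(f^\sharp)|\le2L\,|\nabla^2f(0)|.$$

Proposition 7 completes the proof. □

## 4 The risk-averse control problem

**Assumption 9.** *The control set $U$ is a compact metric space. The drift $b$, the $d\times d$ volatility $\sigma$ and the cost rate $c$ are bounded and continuous on $\mathbb R^d\times U$, and Lipschitz in $x$ uniformly in $u$. The matrices $\sigma(x,u)$ have uniformly bounded inverses. The terminal cost $\Psi$ is bounded and uniformly continuous.*

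### 4.1 Dynamic programming

As in Ruszczyński (2010), the nested problem is solved by backward recursion. We take the recursion as the definition of the optimal value and let $t$ denote the *remaining* time:

$$S_hf(x):=\inf_{u\in U}\Big\{h\,c(x,u)+\rho_h\Big(f\big(x+h\,b(x,u)+\sigma(x,u)W_h\big)\Big)\Big\},\qquad V_h(t,\cdot):=S_h^{\lfloor t/h\rfloor}\Psi.$$

The operator $S_h$ maps $C_b(\mathbb R^d)$ into itself. Indeed, the laws to which $\rho_h$ is applied depend weakly continuously on $(x,u)$ and share the support $[\inf f,\sup f]$. Their quantile functions therefore depend continuously on $(x,u)$ in the uniform norm. By A1 and A2, $S_h$ is monotone, commutes with constants and is nonexpansive in the uniform norm.

For $f\in C_b(\mathbb R^d)$ twice differentiable at $x$, the Hamiltonian is

$$\mathcal Hf(x):=\inf_{u\in U}\Big\{c(x,u)+b(x,u)\cdot\nabla f(x)+\mathcal R_\Lambda\big[w\mapsto f(x+\sigma(x,u)w)\big]\Big\}.$$

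**Lemma 10.** *Let Assumption 9 hold and let $(\rho_h)$ be dominated with driver $\Lambda$.*

*(i) There is a continuous nondecreasing $\omega$ with $\omega(0)=0$ such that $|V_h(t,\cdot)-\Psi|\le\omega(t)$ for all $h$ and $t$.*

*(ii) There is a constant $K$ such that*

$$\limsup_{n\to\infty}\left|\frac{S_{h_n}f_n(x_n)-f_n(x_n)}{h_n}-\mathcal Hf(x)\right|\le K\,\mathcal Ef(x)$$

*whenever $f_n\to f$ regularly at $x$, $x_n\to x$ and $h_n\to0$.*

*Proof.* (i) Let $f\in C_b^2$ and $g(w):=f(x+hb+\sigma w)$. Then $g-g(0)$ lies between the functions $\nabla g(0)\cdot w\pm C|w|^2$. Lemma 6(ii) for $|r|\le1$, and boundedness for $|r|>1$, give

$$\big|q_h^{g(W_h)}-g(0)-|\nabla g(0)|\,\chi\big|\le C(\kappa+h)$$

uniformly in $x$, $u$ and $h$. Comparing with the zero function in (4) yields $|S_hf-f|\le C_fh$. Hence $|V_h(t,\cdot)-\Psi|\le2\|\Psi-f\|_\infty+C_ft$. Let $\omega(t)$ be the infimum of this bound over $f$.

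(ii) Let $u_n\to u$ and $g_n(w):=f_n(x_n+h_nb(x_n,u_n)+\sigma(x_n,u_n)w)$. These functions converge regularly at $0$ to $f(x+\sigma(x,u)\,\cdot)$, and

$$g_n(0)=f_n(x_n)+h_n\,b(x,u)\cdot\nabla f(x)+o(h_n).$$

The gradient of the limit vanishes at $0$ only if $\nabla f(x)=0$. Apply Theorem 8 to constant sequences $u_n$ for the upper bound, and to convergent subsequences of minimizers for the lower bound. □

### 4.2 Viscosity solutions

Fix $T>0$. The risk-averse Hamilton–Jacobi–Bellman equation on $[0,T)\times\mathbb R^d$ is

$$\partial_tV=\mathcal HV,\qquad V(0,\cdot)=\Psi.\tag{7}$$

The Hamiltonian can be nonlocal, so test functions have to touch globally. It can also be discontinuous where the gradient vanishes, and the inequalities are relaxed there.

**Definition 11** (Viscosity solution)**.** A bounded, upper semicontinuous $V$ is a *subsolution* if there is a constant $K$ with the following property. Whenever a bounded continuous $v\ge V$ equals $V$ at a point with $0<t<T$ and is twice differentiable in $(t,x)$ there, then

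$$\partial_tv\le\mathcal Hv+K\,\mathcal Ev$$

at this point. Here $\mathcal H$ and $\mathcal E$ act on the space variable. *Supersolutions* are bounded and lower semicontinuous, and satisfy $\partial_tv\ge\mathcal Hv-K\mathcal Ev$ for test functions $v\le V$. A *solution* of (7) is a sub- and supersolution with $V(t,\cdot)\to\Psi$ uniformly as $t\downarrow0$.

By (6), this notion does not depend on the pair $(L,\kappa)$ used to extend $\Lambda$.

**Theorem 12** (Comparison)**.** *Let Assumption 9 hold and let $\Lambda$ be a driver. Let $V$ be a subsolution and $V'$ a supersolution with $V(t,\cdot)\le\Psi+\omega(t)$ and $V'(t,\cdot)\ge\Psi-\omega(t)$, where $\omega\ge0$ is nondecreasing and $\omega(0+)=0$. Then $V\le V'$.*

*Proof.* See the appendix. □

**Theorem 13** (Convergence of the optimal values)**.** *Let Assumption 9 hold and let $(\rho_h)$ be dominated with driver $\Lambda$. Then (7) has a unique solution $V$, and $V_h\to V$ locally uniformly.*

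*Proof.* We use the method of Barles and Souganidis (1991). Let $V^*(t,x)$ and $V_*(t,x)$ be the upper and lower limits of $V_h(t',x')$ as $(h,t',x')\to(0,t,x)$. By Lemma 10(i), both differ from $\Psi$ by at most $\omega(t)$. We show that $V^*$ is a subsolution. The symmetric argument shows that $V_*$ is a supersolution, and Theorem 12 then gives all assertions.

Let $v$ be a test function for $V^*$ at $z_0=(t_0,x_0)$, and let $\delta\in(0,1)$. Using a cutoff function, replace $v$ near $z_0$ by its Taylor polynomial, changing it by at most $\delta(|z-z_0|^2\wedge1)$. Then add

$$2\delta\,(|z-z_0|^2\wedge1)+M\min\{1,(|x-x_0|-1/\delta)_+\},\qquad M:=1+\|v\|_\infty+\sup_h\|V_h\|_\infty.$$

The resulting function $v_\delta$ is smooth near $z_0$. It touches $V^*$ from above only at $z_0$, and $v_\delta\ge V_h+1$ for large $|x|$.

Fix $T'\in(t_0,T)$. Along a sequence $h_n\to0$ which realizes $V^*(z_0)$, let $(t_n,x_n)$ maximize $V_{h_n}-v_\delta$ up to $h_n^2$, over all $x$ and all grid times in $[0,T']$. Then $(t_n,x_n)\to z_0$. As $S_{h_n}$ is monotone and commutes with constants,

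$$v_\delta(t_n,x_n)-h_n^2\le S_{h_n}\big[v_\delta(t_n-h_n,\cdot)\big](x_n).$$

Lemma 10(ii) gives $\partial_tv_\delta\le\mathcal Hv_\delta+K\mathcal Ev_\delta$ at $z_0$.

At $z_0$ the functions $v_\delta$ and $v$ have the same first derivatives, and their Hessians differ by $4\delta I$. The corresponding functions $f^\sharp$ in $\mathcal H$ differ by at most $C\delta(r^2\wedge1)+M\mathbb 1_{\{|r|\ge1/(C\delta)\}}$, uniformly in $u$. This difference tends to zero in norm as $\delta\to0$, and the inequality for $v$ follows. □

## 5 Classification of the limits

### 5.1 Reduction to dimension one

By the *scalar problem* we mean the case $d=1$, $b=c=0$ and $\sigma=1$. Then $V_h(t,x)$ is the nested risk of $\Psi(x+B_t)$ at grid times $t$.

**Theorem 14** (Classification)**.** *For a dominated family the following are equivalent.*

*(i) In the scalar problem, $V_h(t,0)$ converges for all $t>0$ and all $\Psi\in\mathcal P_0$.*

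*(ii) The family has a driver $\Lambda$.*

*(iii) The values $V_h$ converge locally uniformly, in every dimension and for every problem satisfying Assumption 9.*

*In this case the limits solve (7), and the limits in (i) determine $\Lambda$ through*

$$\Lambda(\Psi)=\lim_{t\downarrow0}\frac{V(t,0)}t,\qquad\Psi\in\mathcal P_0.\tag{8}$$

*Conversely, every driver is the driver of a dominated family.*

*Proof.* Theorem 13 shows that (ii) implies (iii), which implies (i).

We prove (8) under (ii). The function $\lambda(x):=\Lambda(\Psi(x+\cdot)-\Psi(x))$ is continuous and vanishes at infinity. Choose $g\in C_c^\infty(\mathbb R)$ with $|g-\lambda|\le\varepsilon$ and put $\Psi_s:=\Psi+sg$. We claim that

$$\big\|\tfrac1h(S_h\Psi_s-\Psi_s)-\lambda\big\|_\infty\longrightarrow0\qquad\text{as }(s,h)\to0.$$

Let $s_n,h_n\to0$ and $x_n\to x\in[-\infty,\infty]$. The functions $\Psi_{s_n}(x_n+\cdot)$ converge regularly at $0$ to $f=\Psi(x+\cdot)$, which is a constant if $x=\pm\infty$. Since $f$ is nondecreasing, $f^\sharp=f-f(0)$, and $f'(0)=0$ implies $f''(0)=0$. Thus $\mathcal Ef(0)=0$, and the claim follows from Theorem 8.

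For small $s$ and $h$ we now have $|S_h\Psi_s-\Psi_{s+h}|\le2\varepsilon h$. Nonexpansiveness gives $|V(t,\cdot)-\Psi_t|\le2\varepsilon t$ for small $t$. Hence $|V(t,0)/t-\lambda(0)|\le3\varepsilon$, which proves (8).

Assume (i). By Proposition 4, every subsequence has a further subsequence with a driver. By (8) these drivers agree on the dense set $\mathcal P_0$, hence on $\mathcal P$. This is (ii).

Finally, let $\Lambda$ be any driver, with constant $L$ and weight $\kappa$. For bounded functions $g$ on $\mathbb R$ define

$$\pi_h(g):=\inf\big\{m+Lh(|\theta|+\varepsilon):\ \varepsilon\ge0,\ g\le m+\theta\chi+\varepsilon\kappa\big\}.$$

This functional is monotone and subadditive, commutes with constants, and satisfies $g(0)\le\pi_h(g)\le\sup g$. For profiles $\phi,\psi$,

$$\tfrac1h\,\pi_h(\phi-\psi)\longrightarrow L\,D(\phi,\psi).\tag{9}$$

The upper bound follows with $m=0$. For the lower bound, consider $h^2$-optimal triples $(m,\theta,\varepsilon)$. Evaluation at $r=0$ gives $m\ge0$, so $m=O(h)$ and $(\theta,\varepsilon)$ stays bounded. Every cluster point satisfies $\phi\le\psi+\theta\chi+\varepsilon\kappa$, which proves (9).

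Let $(\phi_j)$ be dense in $\mathcal P$ and put

$$\tilde\rho_h(Y):=\min_{j\le n(h)}\big\{h\Lambda(\phi_j)+\pi_h(q_h^Y-\phi_j)\big\}.$$

These functionals satisfy A1–A3 and (4). Let $n(h)\to\infty$ so slowly that the error in (9) tends to zero uniformly over the pairs $\phi_i,\phi_j$ with $i,j\le n(h)$. By (5), $\frac1h\tilde\rho_h(\phi(B_h))\to\Lambda(\phi)$ for every $\phi=\phi_i$, and by density for every profile. In particular $\tilde\rho_h(0)=o(h)$. The family $\rho_h:=\tilde\rho_h-\tilde\rho_h(0)$ has the required properties. □

### 5.2 Mixtures of quantiles

Let $h=1/n$ and

$$\rho_h(Y)=\int\mathrm{V@R}_\alpha(Y)\,m_h(\mathrm d\alpha),\tag{10}$$

where the $m_h$ are arbitrary probability measures on $(0,1)$. These are distortion risk measures, with no concavity imposed on the distortion. Let $\mu_h$ be the image of $m_h$ under $\alpha\mapsto\sqrt h\,\Phi^{-1}(\alpha)$. We do not assume domination.

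**Theorem 15** (Lévy–Khintchine formula)**.** *For the family (10) the following are equivalent.*

*(i) The scalar problem has a nondegenerate limit: for every nondecreasing $\Psi\in C_b(\mathbb R)$, the functions $V_h(1,\cdot)$ converge pointwise to a function with limits $\Psi(\pm\infty)$ at $\pm\infty$.*

*(ii) The convolution powers $\mu_h^{*n}$ converge weakly to a probability measure on $\mathbb R$.*

*(iii) The family is dominated and has a driver.*

*In this case Theorem 13 applies. The limit in (ii) is infinitely divisible, with a triplet $(\gamma,s^2,\nu)$ relative to the truncation $\chi$, and*

$$\Lambda(\phi)=\gamma\,p+\tfrac12s^2a+\int\big(\phi-p\chi\big)\,\mathrm d\nu.\tag{11}$$

*Every triplet occurs.*

*Proof.* For nondecreasing $\phi$ we have $\rho_h(\phi(B_h))=\int\phi(r-)\,\mu_h(\mathrm dr)$. The recursion is therefore linear on nondecreasing payoffs, as in Ma et al. (2021), and

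$$V_h(1,x)=\int\Psi(x+r)\,\mu_h^{*n}(\mathrm dr).$$

Nondecreasing functions span a dense subspace of $C[-\infty,\infty]$. So (i) says that $\mu_h^{*n}$ converges weakly on $[-\infty,\infty]$ to a law without mass at infinity, which is (ii).

By the classical limit theorem for triangular arrays (Feller (1971, Chapter XVII)), (ii) holds if and only if

$$n\int\chi\,\mathrm d\mu_h\to\gamma\qquad\text{and}\qquad M_h:=n\chi^2\mu_h\to s^2\delta_0+\chi^2\nu$$

weakly as finite measures, and then $(\gamma,s^2,\nu)$ is the triplet of the limit. As the $M_h$ are bounded and tight, there is a weight with $\sup_h\int(\kappa/\chi^2)\,\mathrm dM_h<\infty$. This gives (4). For a profile, $(\phi-p\chi)/\chi^2$ is bounded and continuous, with value $a/2$ at $0$. Integrating it against $M_h$ gives (11), and (iii) follows.

Assume (iii). Apply (4) to the pairs $(\chi,0)$, $(0,\chi)$ and $\big((\kappa\wedge N)\mathbb 1_{\{r>0\}},-(\kappa\wedge N)\mathbb 1_{\{r<0\}}\big)$. This bounds $n|\int\chi\,\mathrm d\mu_h|$ and $n\int\kappa\,\mathrm d\mu_h$ by $L$. Truncation and Chebyshev's inequality show that the laws $\mu_h^{*n}$ are tight. They converge by Theorem 13, so (ii) holds.

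To realize a given triplet, let $\mu_h$ be the law at time $h$ of the corresponding Lévy process. □

### 5.3 Local drivers and the relation to g-expectations

Let $F\colon[0,\infty)\times\mathbb R\to\mathbb R$ be Lipschitz and nondecreasing in its second variable, with $F(0,0)=0$. Then $\Lambda(\phi)=F(p,a)$ is a driver, so it occurs by Theorem 14. With $\Sigma=\sigma\sigma^\top$, equation (7) reads

$$\partial_tV=\inf_{u\in U}\Big\{c+b\cdot\nabla V+\tfrac12\operatorname{tr}(\Sigma\nabla^2V)-\tfrac12a+F(p,a)\Big\},\tag{12}$$

$$p=|\sigma^\top\nabla V|,\qquad a=\frac{(\Sigma\nabla V)^\top\nabla^2V\,(\Sigma\nabla V)}{p^2}.$$

Every bounded, uniformly continuous viscosity solution in the customary sense of semicontinuous envelopes is a solution in the sense of Definition 11. Indeed, at critical points the envelopes and, by (6), the Hamiltonian $\mathcal Hv$ all differ from $\inf_uc$ by at most a multiple of $|\nabla^2v|$.

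The driver $F(p,a)=\frac12a+g(p)$ gives the equation of a $g$-expectation. The case $g(p)=\sqrt{2\beta}\,p$ is the equation of Pichler and Schlotter (2020). The following examples are of a different kind.

**Example 16** (Value-at-Risk)**.** By Theorem 15, the family $\mathrm{V@R}_{\alpha_h}$ has a nondegenerate limit if and only if $\Phi^{-1}(\alpha_h)/\sqrt h$ converges to some $\gamma\in\mathbb R$. The limit solves (12) with $F(p,a)=\gamma p$. In dimension one the second order term cancels, and

$$\partial_tV=\inf_{u\in U}\big\{c+b\,\partial_xV+\gamma|\sigma\,\partial_xV|\big\}.$$

In higher dimensions, (12) is a controlled mean curvature flow. For uncontrolled Brownian motion we recover the known convergence of threshold dynamics.

**Example 17** (Volatility uncertainty)**.** Let $m_h=m$ be fixed, with $\int\Phi^{-1}\mathrm dm=0$ and $s^2:=\int(\Phi^{-1})^2\mathrm dm<\infty$. Symmetric trimmed means are of this type. The central limit theorem gives $F(p,a)=\frac12s^2a$, so the volatility is multiplied by $s$ in the direction of the gradient.

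The maximum of two such risk measures has the driver $\frac12\max(s_1^2a,s_2^2a)$. In the scalar problem it therefore yields the $G$-heat equation of Peng (2007), although only one probability model is involved. For $d\ge2$, (12) shows that the directions tangent to the level sets always keep their original variance.

**Example 18** (A nonlocal limit)**.** For a symmetric stable law of index $\vartheta\in(0,2)$, suitably normalized, (11) gives

$$\mathcal R_\Lambda f=\tfrac12\Delta^\perp f+\int_0^\infty\Big(\max_{|w|\le r}f+\min_{|w|\le r}f-2f(0)\Big)\frac{\mathrm dr}{r^{1+\vartheta}}$$

when $\nabla f(0)\ne0$. The integral is a relative of the fractional infinity Laplacian of Bjorland et al. (2012).

*Remark* 19 (The discretization matters)*.* The Euler scheme is part of the model. For $\mathrm dX=X\,\mathrm dB$, one Euler step from $x$ has median $x$, whereas the exact solution has median $xe^{-h/2}$. Our theorems therefore do not transfer unchanged to exactly sampled diffusions with state dependent volatility.

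## 6 Summary

For dominated families and Brownian noise, law invariance reduces the risk generator to a universal curvature term and a driver acting on monotone functions of one variable. Drivers correspond one to one to the continuous time limits. Each driver determines a well-posed Hamilton–Jacobi–Bellman equation, and the discretized control problems of Section 4 converge to its solution.

The equations of $g$-expectations form one special case. Mixtures of quantiles already produce one limit for every infinitely divisible law, and the Value-at-Risk corresponds to the point masses.

## A Appendix

### Proof of Lemma 6

By scaling and rotation we may assume $h=1$ and $\eta=e_1$. The case $A=0$ is trivial. Replacing $(Y,W_1,A,r)$ by $(-Y,-W_1,-A,-r)$ and using (3), it suffices to bound $q(r)$ from above. Write $W_1=\xi=(\xi_1,\xi')$. We will use the tail bound $P(|\xi|>R)\le2^{d/2}e^{-R^2/4}$.

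(i) Let $\varepsilon\le1$. Dividing by $p$ and normalizing $A$, we may assume that

$$Y=\xi_1+\tau Q(\xi),\qquad Q(\xi)=\tfrac12\xi^\top A\xi,\qquad|A|=1,\qquad\tau(1+|r|)\le\delta.$$

Decompose $Q(r,\xi')=\frac12ar^2+r\,v\cdot\xi'+Q'(\xi')$, where $|v|\le1$ and $\mathbb E\,Q'=\frac12(\operatorname{tr}A-a)$. To control the mixed term put

$$Z:=\begin{cases}r\,v\cdot\xi',&|r|\le1/\varepsilon,\\ \big((v\cdot\xi')^2-|v|^2\big)/\varepsilon,&|r|>1/\varepsilon.\end{cases}$$

In both cases $\mathbb E\,Z=0$ and $r\,v\cdot\xi'\le Z+2\varepsilon r^2$. The variable

$$\zeta:=-Z-(Q'-\mathbb E\,Q')+\varepsilon(d-|\xi'|^2)$$

is a function of $\xi'$ with $\mathbb E\,\zeta=\varepsilon$. Moreover $|\zeta|\le C_1(1+|\xi'|^2)$, where $C_1\ge1$ depends only on $\varepsilon$ and $d$.

Put $\delta_1:=\varepsilon/(3C_1)$ and let $\delta\le\delta_1/2$. On the event $G:=\{\tau|\xi|\le\delta_1\}$ we have $\tau^2|\zeta|\le\delta_1$. Thus $\xi_1$, $r$ and $r+\tau\zeta$ all lie in the interval $|s|\le2\delta_1/\tau$, on which $|\partial_sQ(s,\xi')|\le3\delta_1/\tau$. It follows that $s+\tau Q(s,\xi')$ is nondecreasing on this interval, and that

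$$Q(r+\tau\zeta,\xi')\le Q(r,\xi')+\varepsilon(1+|\xi'|^2).$$

On $G\cap\{\xi_1\le r+\tau\zeta\}$ we obtain

$$Y\le r+\tau\big[\zeta+Q(r,\xi')+\varepsilon(1+|\xi'|^2)\big]\le r+\tau\big[\tfrac12ar^2+\mathbb E\,Q'+2\varepsilon r^2+(d+1)\varepsilon\big]=:y.$$

Hence $P(Y\le y)\ge\mathbb E\,\Phi(r+\tau\zeta)-P(G^c)$.

The identity $\Phi(r+x)-\Phi(r)=\Phi'(r)\int_0^xe^{-rs-s^2/2}\,\mathrm ds$ gives

$$\Phi(r+x)\ge\Phi(r)+\Phi'(r)\big[x-(|r|x^2+|x|^3)e^{|rx|}\big].$$

Inserting $x=\tau\zeta$ yields

$$\mathbb E\,\Phi(r+\tau\zeta)\ge\Phi(r)+\tau\Phi'(r)\Big[\varepsilon-\mathbb E\,(\delta\zeta^2+\delta^2|\zeta|^3)e^{\delta|\zeta|}\Big]\ge\Phi(r)+\tfrac12\varepsilon\tau\Phi'(r)$$

if $\delta$ is small in terms of $\varepsilon$ and $d$. Furthermore,

$$\Phi'(r)\ge(2\pi)^{-1/2}e^{-\delta_1^2/(8\tau^2)},\qquad P(G^c)\le2^{d/2}e^{-\delta_1^2/(4\tau^2)}.$$

As $\tau\le\delta$, we get $P(G^c)\le\frac12\varepsilon\tau\Phi'(r)$ for small $\delta$. Therefore $P(Y\le y)\ge\Phi(r)$, that is, $q(r)\le y$. This is (i), with $(d+1)\varepsilon$ in place of $\varepsilon$.

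(ii) If $|A|(1+|r|)\le\delta(1,d)\,p$, the claim follows from (i). Otherwise $p(1+|r|)\le C|A|(1+r^2)$. The tail bound and $1-\Phi(|r|)\ge\Phi'(1+|r|)$ show that $P(|\xi|\le C(1+|r|))\ge\Phi(|r|)$ for some $C=C(d)$. Hence

$$q(r)\le Cp(1+|r|)+C^2|A|(1+|r|)^2,$$

and (ii) follows. □

### Proof of Theorem 12

We use the quartic doubling of variables from the theory of mean curvature flow (Evans and Spruck (1991), Giga et al. (1991)). The additional difficulty is to compare extrema over two different ellipsoids to second order, which is done in Step 2.

*Step 1: Doubling the variables.* Let $|V|,|V'|\le M$ and suppose that $V>V'$ somewhere. Define

$$\overline V(t,x):=\sup_{s,\hat x}\Big\{V(s,\hat x)-\frac{|t-s|^2+|x-\hat x|^2}\varepsilon\Big\},$$

and let $\underline V$ be the corresponding inf-convolution of $V'$. The functions $\overline V$ and $-\underline V$ are semiconvex. For $t\in[0,T)$, only points within distance $\varepsilon':=\sqrt{2M\varepsilon}$ matter in their definitions. For $\alpha\ge1$ and $t\in[0,T)$ put

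$$\Theta(t,x,y):=\overline V(t,x)-\underline V(t,y)-\frac\alpha4|x-y|^4-\frac\iota{T-t},\qquad m(\alpha,\varepsilon):=\sup\Theta.$$

Fix $\iota>0$ so small that $m(\alpha,\varepsilon)\ge m_0>0$ for all $\alpha$ and $\varepsilon$. Points with $\Theta\ge m_0/2$ satisfy $|x-y|^4\le8M/\alpha$ and $T-t\ge\iota/(2M)$. By the initial bounds and the uniform continuity of $\Psi$, they satisfy $\varepsilon'<t<T-\varepsilon'$ if $\alpha$ is large and $\varepsilon$ is small.

There are smooth functions $\zeta_k\to0$ in $C_b^2$ such that $\Theta+\zeta_k$ has a global maximum at a point $(t_k,x_k,y_k)$, with $\overline V$ twice differentiable at $(t_k,x_k)$ and $\underline V$ twice differentiable at $(t_k,y_k)$. To see this, add a small bump function at an almost maximal point, so that the supremum is attained. Add a second one to make the maximum strict. By Jensen's lemma, the maximizers over a fixed small ball of small linear perturbations fill a set of positive measure. By Alexandrov's theorem, almost all of them are points of twice differentiability. For both facts see Crandall et al. (1992, Theorem A.2, Lemma A.3 and its proof). Cutting off the linear perturbation outside the ball keeps the maximum global.

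Passing to a subsequence, $x_k-y_k\to z$. Since $\Theta(t_k,x_k,y_k)\to m(\alpha,\varepsilon)$, we have

$$\tfrac\alpha8|z|^4\le m(\alpha/2,\varepsilon)-m(\alpha,\varepsilon).$$

The function $m$ is bounded and monotone in each variable. The right side thus tends to zero if first $\varepsilon\to0$ and then $\alpha\to\infty$. We can therefore fix $\alpha$ and $\varepsilon$ such that

$$\ell:=|z|+3\varepsilon'\qquad\text{and}\qquad e:=\alpha\ell^4$$

are as small as we wish. Below, constants $C$ do not depend on $\alpha$, $\varepsilon$, $k$ or $u$, and all estimates hold for large $k$, uniformly in $u\in U$.

Let $\hat x_k$ and $\hat y_k$ be the spatial optimizers in the definitions of $\overline V(t_k,x_k)$ and $\underline V(t_k,y_k)$. Then $|\hat x_k-\hat y_k|\le\ell$. After a translation and the addition of a constant, a test function for $\overline V$ at $(t_k,x_k)$ touches $V$ at the optimizer. It therefore satisfies the subsolution inequality, with $b$, $\sigma$ and $c$ evaluated at $\hat x_k$. The analogous statement holds for $\underline V$ and $\hat y_k$.

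The first order condition in $t$ gives

$$\partial_t\overline V(t_k,x_k)-\partial_t\underline V(t_k,y_k)\ge\iota/T^2-o(1).\tag{13}$$

Consider the increments

$$f_k(\xi):=\overline V(t_k,x_k+\xi)-\overline V(t_k,x_k),\qquad g_k(\xi):=\underline V(t_k,y_k+\xi)-\underline V(t_k,y_k).$$

Their gradients $P_k$ and $Q_k$ at $0$ both tend to $\alpha|z|^2z$. Maximality and Taylor's formula give positive numbers $\delta_k\to0$ such that, for all $\xi$ and $\xi'$,

$$f_k(\xi)-P_k\cdot\xi\le g_k(\xi')-Q_k\cdot\xi'+3\alpha\big(|z|^2|\xi-\xi'|^2+|\xi-\xi'|^4\big)+\delta_k\big(|\xi|^2+|\xi'|^2\big).\tag{14}$$

Fix $u$ and write $\sigma=\sigma(\hat x_k,u)$ and $\sigma'=\sigma(\hat y_k,u)$, so that $|\sigma-\sigma'|\le C\ell$. The cost and drift terms in the two Hamiltonians differ by at most $C(\ell+e)$. In each of the next two steps we choose test functions whose risk terms are $\mathcal R_\Lambda F$ and $\mathcal R_\Lambda G$. With $p=|\nabla F(0)|$ and $p'=|\nabla G(0)|$, we then show

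$$|p-p'|\le Ce,\qquad\Delta^\perp F-\Delta^\perp G\le Ce,\qquad F^\sharp(r)-pr\le G^\sharp(r)-p'r+Ce\,(r^2+r^4).\tag{15}$$

*Step 2: The case $z\ne0$.* The test functions are $\overline V$ and $\underline V$ themselves. Their gradients do not vanish, so the terms $K\mathcal E$ are absent. Write $\sigma^\top P_k=p\eta$ and $\sigma'^\top Q_k=p'\eta'$ with unit vectors $\eta,\eta'$. Then $|p\eta-p'\eta'|\le C\ell\alpha|z|^3$, while ellipticity gives $p,p'\ge\alpha|z|^3/C$. Hence

$$|p-p'|\le Ce,\qquad|\eta-\eta'|+|1-p/p'|+|1-p'/p|\le C\ell.$$

Choose an orthogonal matrix $O$ with $O\eta=\eta'$ and $|O-I|=|\eta-\eta'|$. Put $F(w):=f_k(\sigma w)$ and $G(w):=g_k(\sigma'Ow)$. The matrix $O$ does not affect $\mathcal R_\Lambda G$, and now $\nabla G(0)=p'\eta$. If $|w|,|w'|\le|r|$ and $|w-w'|\le C\ell|r|$, then (14) gives

$$F(w)-p\,\eta\cdot w\le G(w')-p'\eta\cdot w'+Ce\,(r^2+r^4).\tag{16}$$

Letting $w=w'\to0$ shows $\nabla^2F(0)\le\nabla^2G(0)+CeI$, which gives the second inequality in (15).

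For the third, let $r>0$ and let $w$ maximize $F$ on the ball of radius $r$. Put

$$w':=\lambda w+(1-\lambda)r\eta,\qquad\lambda:=\min(1,p/p').$$

This point lies in the same ball, $|w-w'|\le C\ell r$, and

$$p'(r-\eta\cdot w')=\lambda p'(r-\eta\cdot w)\le p\,(r-\eta\cdot w).$$

With (16) this gives $F(w)-pr\le G(w')-p'r+Ce(r^2+r^4)$, as required.

For $r<0$, let $w'$ minimize $G$ on the ball of radius $|r|$, and put $w:=\lambda w'+(1-\lambda)r\eta$ with $\lambda:=\min(1,p'/p)$. Then $p(\eta\cdot w-r)\le p'(\eta\cdot w'-r)$, and (16) gives the same inequality. This proves (15).

*Step 3: The case $z=0$.* Now $P_k,Q_k\to0$. Taking $\xi'=0$ or $\xi=0$ in (14) gives

$$f_k(\xi)\le P_k\cdot\xi+\delta_k|\xi|^2+3\alpha|\xi|^4,\qquad g_k(\xi)\ge Q_k\cdot\xi-\delta_k|\xi|^2-3\alpha|\xi|^4.\tag{17}$$

By ellipticity there is $N\ge3\alpha$, independent of $k$ and $u$, with $3\alpha|\sigma w|^4\le N|\sigma'w|^4$ and $3\alpha|\sigma'w|^4\le N|\sigma w|^4$ for all $w$. Put

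$$\tilde f_k(\xi):=\max\big\{f_k(\xi),\ P_k\cdot\xi+2\delta_k|\xi|^2-N|\xi|^4\big\},$$

$$\tilde g_k(\xi):=\min\big\{g_k(\xi),\ Q_k\cdot\xi-2\delta_k|\xi|^2+N|\xi|^4\big\}.$$

These are increments of test functions at time $t_k$. Indeed, add

$$\overline V(t_k,x_k)+\partial_t\overline V(t_k,x_k)(t-t_k)+N_k(t-t_k)^2$$

to the first polynomial and take the maximum with $\overline V$. By (17), for large $N_k$ the Hessian of this polynomial in $(t,x)$ strictly exceeds that of $\overline V$ at $(t_k,x_k)$. The maximum then equals the polynomial near this point. The construction for $\underline V$ is symmetric.

The spatial Hessians of the test functions are $\pm4\delta_kI$. So the terms $K\mathcal E$ tend to zero, and the first two inequalities in (15) hold for $F(w):=\tilde f_k(\sigma w)$ and $G(w):=\tilde g_k(\sigma'w)$. By (17),

$$|F^\sharp(r)-pr|+|G^\sharp(r)-p'r|\le C(\delta_kr^2+Nr^4),$$

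which gives the third inequality for $r^2\le e/N$.

Next compare each entry of the maximum with each entry of the minimum, using (14), (17) and the choice of $N$. This gives

$$F(w)\le G(w)+Ce|w|^4+o(1)$$

uniformly on bounded sets, and hence the third inequality for $e/N\le r^2\le1/e$. For $r^2\ge1/e$ it holds because $|F|,|G|\le2M+1$. Thus (15) holds again.

*Step 4: Conclusion.* In both cases $|F|,|G|\le2M+1$, and (15) gives

$$F^\sharp(r)-G^\sharp(r)-(p-p')\chi(r)\le C\min\{e(r^2+r^4),1\}.$$

Therefore $D(F^\sharp,G^\sharp)\le C\omega_1(e)$, where

$$\omega_1(e):=e+\sup_{r\ne0}\frac{\min\{e(r^2+r^4),1\}}{\kappa(r)}.$$

As $\kappa$ is unbounded, $\omega_1(e)\to0$ for $e\to0$. By (5) and (15), $\mathcal R_\Lambda F-\mathcal R_\Lambda G\le C\omega_1(e)$ uniformly in $u$. Subtracting the two viscosity inequalities and letting $k\to\infty$ in (13), we find

$$\iota/T^2\le C\big(\ell+\omega_1(e)\big).$$

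This is a contradiction when $\ell$ and $e$ are small. □
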